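# The Price of Projection in Tensor-Tensor Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected tensor-tensor products replace the square transformation of the $\star_M$-product by a matrix with $p$ orthonormal columns. We determine how much accuracy this can cost. Let $\tau_j$ be the Frobenius error of the best rank-$j$ approximation of the mode-3 unfolding. At any tubal rank, the error of the best projected approximation exceeds that of the best unitary $\star_M$-approximation by at most
$$\frac{20}{\sqrt p}\sum_{j=\lfloor \sqrt p/12\rfloor}^{p}\frac{\tau_j}{\sqrt{j+1}}.$$
An explicit algorithm converts any given unitary $\star_M$-representation into a projected one with this guarantee. For every tubal rank and every prescribed nonincreasing bound on the $\tau_j$, the estimate is sharp in the worst case over tensor sizes, up to absolute constants in the prefactor and in the lower summation limit. Consequently, for $\tau_j\le (j+1)^{-\gamma}$, the worst-case loss has order $p^{-\gamma}$ if $\gamma<1/2$, but order $p^{-\gamma/2-1/4}$ if $\gamma>1/2$. Exponential decay of $\tau_j$ gives only root-exponential decay of the worst-case loss.

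## 1. Introduction

The $\star_M$-product multiplies third-order tensors slice by slice after transforming their tubes by an invertible matrix $M$ [1]. When $M$ is unitary, truncating the SVDs of the transformed slices gives optimal low-rank approximations [2]. Such a representation stores an $n_3\times n_3$ transformation and factors for $n_3$ slices. Keegan and Newman [3] reduce both costs by using an $n_3\times p$ matrix $Q$ with orthonormal columns.

Their squared error is the sum of a truncation error and a projection error. The leading mode-3 singular vectors minimize the projection error, and they use the decay of the mode-3 singular values to explain why small $p$ works well on hyperspectral data. They also show by example that these vectors need not minimize the total error. The two terms compete, because a basis that concentrates the energy in a few slices may increase the ranks of those slices.

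This leaves a basic question. *If a tensor is approximated well under some unitary $\star_M$-product, how large must $p$ be for some projected product to do nearly as well?* One might expect the loss to be comparable to the optimal projection error $\tau_p$. We show that it is governed by all the projection errors between dimensions of order $\sqrt p$ and $p$.

### 1.1. Our Contributions

We characterize the worst-case loss under any nonincreasing bound on the projection errors, up to absolute constants in the prefactor and in one summation limit (Theorem 3.1). The constants do not depend on the tubal rank.

The upper bound is constructive. Given a unitary $\star_M$-representation, we select and rescale $p$ of its slices and fit a new transformation to them (Theorem 4.3). No slice rank increases, so the method also applies when different slices have different ranks.

The lower bound uses real tensors that are represented exactly with $M=I$. It holds against every complex $Q$, even at tubal rank one (Theorem 5.3). A second construction, with slices of rank two, shows that allowing any larger fixed rank does not improve the polynomial rates (Theorem 5.4).

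### 1.2. Related Work

The optimality results of [2, 3] concern a fixed transformation, and Mor [4] characterizes the invertible transformations for which such results hold. Newman and Keegan [5] optimize a square transformation numerically. To our knowledge, the optimal errors at different projection dimensions have not been compared in terms of the mode-3 spectrum.

The closest results come from other fields. Let $r$ be the rank of the mode-3 unfolding $A$. A representation with rank-one slices expresses $A^HA$ as a separable matrix in the sense of quantum information. Carathéodory arguments show that order $r^2$ terms suffice for exact and optimal decompositions [6, 7], and more than $r$ terms can be necessary [8, 9]. Approximate Carathéodory bounds for separable matrices appear in [10]. Tomczak-Jaegermann's theorem on 2-summing norms [11] implies that $p=r$ retains a constant fraction of the best captured energy. Spectral sparsification [12] preserves an $r$-dimensional Gram matrix to relative accuracy of order $\sqrt{r/p}$ using $p$ terms. Our upper bound connects the exact regime with the $p^{-1/2}$ regime for arbitrary spectra, and our lower bound matches it.

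Two tools are adapted from earlier work. Lemma 4.1 is the known comparison of the Bures distance with the Bures $\chi^2$-divergence (see [13]), which we prove using the transport map described in [14]. Lemma 4.2 is a deterministic Hilbert-space form of Bansal's combination of iterated and randomized rounding [15]. The idea of matching leading moments exactly while controlling the remainder also appears in kernel quadrature [16].

### 1.3. Outline of the Paper

Section 2 fixes notation and Section 3 states the main theorem. Section 4 gives the algorithm and the upper bound. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and write $[d]=\{1,\dots,d\}$. For $\mathcal A\in\mathbb F^{n_1\times n_2\times n_3}$, the mode-3 unfolding $A\in\mathbb F^{n_3\times n_1n_2}$ has the vectorized frontal slices as rows and the tubes as columns. Its rank is the *mode-3 rank* of $\mathcal A$. The tensor $\mathcal A\times_3 S$ has unfolding $SA$. Unmarked norms are Euclidean or Frobenius norms.

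Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, extended by zeros, and let $U_3$ contain its left singular vectors. The optimal projection errors are
$$\tau_j(\mathcal A)=\Big(\sum_{a>j}\sigma_a^2\Big)^{1/2},\qquad j\ge0 .$$

Write $\mathrm{St}_{n_3,p}=\{Q\in\mathbb F^{n_3\times p}:Q^HQ=I\}$.

**Definition 2.1 (truncated projected SVD [3]).** For $Q\in\mathrm{St}_{n_3,p}$, replace each frontal slice of $\mathcal A\times_3Q^H$ by a best approximation of rank at most $k$, and apply $\times_3Q$. The result is denoted $\mathcal A_k(Q)$.

The Eckart–Young theorem for projected products [3, Section 4] states that
$$\|\mathcal A-\mathcal A_k(Q)\|=\min\big\{\|\mathcal A-\mathcal C\times_3Q\|:\ \operatorname{rank}\mathcal C_{:,:,i}\le k\text{ for all } i\in[p]\big\}. \tag{2.1}$$
In particular, the error does not depend on how ties are broken in Definition 2.1.

**Definition 2.2 (optimal error).** For $p\le n_3$, let
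$$E_{k,p}(\mathcal A)=\min_{Q\in\mathrm{St}_{n_3,p}}\|\mathcal A-\mathcal A_k(Q)\|.$$

Thus $E_{k,n_3}$ is the best error at tubal rank $k$ over all unitary $\star_M$-products, and $E_{k,p}\ge\max(E_{k,n_3},\tau_p)$.

## 3. The Price of Projection

There are two obvious ways to obtain $Q$: keep $p$ rows of a good $M$, or keep $p$ columns of $U_3$. Both can fail.

**Example 3.1.** Let $n_3$ be even and $v=(1,1)^\top/\sqrt2$. Take half of the slices equal to $e_1e_1^\top$ and half equal to $vv^\top$. At $k=1$, the choice $M=I$ is exact, and $\tau_2=0$. Keeping $p$ rows of $I$ gives relative squared error $1-p/n_3$. The first two columns of $U_3$ produce the slices $\frac{\sqrt{n_3}}2(e_1e_1^\top\pm vv^\top)$, so $U_3$ gives relative squared error $(2-\sqrt2)/4$ for every $p\ge2$. However, the normalized indicator vectors of the two halves give zero error with $p=2$.

We therefore compare the optimal errors.

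**Definition 3.1 (price of projection).** For a nonincreasing sequence $t=(t_j)_{j\ge0}$ of nonnegative numbers, let
$$\Gamma_{k,p}(t)=\sup\big\{E_{k,p}(\mathcal A)-E_{k,n_3}(\mathcal A):\ \tau_j(\mathcal A)\le t_j\text{ for all }j\big\},$$
where the supremum is over tensors of all sizes with $n_3\ge p$. For $c>0$, put
$$\Psi_p(t;c)=\frac1{\sqrt p}\sum_{j=\lfloor c\sqrt p\rfloor}^{p}\frac{t_j}{\sqrt{j+1}},$$
with an empty sum equal to zero.

**Theorem 3.1 (Price of Projection).** *Over either field, for all $k,p\ge1$ and every such sequence $t$,*
$$\frac1{60000}\,\Psi_p(t;56)\ \le\ \Gamma_{k,p}(t)\ \le\ 20\,\Psi_p(t;\tfrac1{12}).$$

The upper bound is Corollary 4.4, and the lower bound is Theorem 5.3. We have not optimized the constants, and the lower bound is informative only for large $p$.

**Corollary 3.2 (Rates).** *The following hold uniformly in $k$.*

1. *If $t_j=(j+1)^{-\gamma}$ with $\gamma>0$, then as $p\to\infty$, with constants depending only on $\gamma$,*
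$$\Gamma_{k,p}(t)\asymp\begin{cases}p^{-\gamma},&\gamma<1/2,\\ p^{-1/2}\log p,&\gamma=1/2,\\ p^{-\gamma/2-1/4},&\gamma>1/2.\end{cases}$$
2. *If $t_j=e^{-\gamma j}$ with $\gamma>0$, then $\log(1/\Gamma_{k,p}(t))\asymp\sqrt p$ as $p\to\infty$, with constants depending only on $\gamma$.*
3. *For tensors of norm at most one and mode-3 rank at most $r$, the worst-case loss is $\asymp\sqrt{r/p}$, with absolute constants, whenever $r\le p\le(r/112)^2$.*

*Proof.* Parts 1 and 2 follow by estimating the sums in Theorem 3.1. For part 3, take $t_j=1$ for $j<r$ and $t_j=0$ otherwise. Then $\Psi_p(t;\frac1{12})\le2\sqrt{r/p}$. The sum defining $\Psi_p(t;56)$ has at least $r/2$ terms of size at least $r^{-1/2}$, so $\Psi_p(t;56)\ge\frac12\sqrt{r/p}$. ∎

Part 3 shows that the loss can be positive even when $\tau_j=0$ for all $j\ge\lceil112\sqrt p\rceil$. Hence no multiple of $\tau_p$ bounds the loss in general, and neither does a multiple of $\tau_{\lceil p^\theta\rceil}$ for any fixed $\theta>1/2$.

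## 4. From $\star_M$-Representations to Projected Representations

Suppose that $p$ rescaled slices have nearly the same Gram matrix as all $n_3$ slices. Then some $Q$ maps them close to the original tensor. We first quantify this statement and then choose the slices.

### 4.1. Fitting the Transformation

**Lemma 4.1 (Procrustes Error).** *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ be positive definite. Let $X\in\mathbb F^{n\times r}$ satisfy $X^HX=\Sigma^2$, and let $Y\in\mathbb F^{p\times r}$ with $p\le n$. With $\Delta=Y^HY-\Sigma^2$,*
$$\delta^2:=\min_{Q\in\mathrm{St}_{n,p}}\|X-QY\|^2\le\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\sigma_a^2+\sigma_b^2}.$$

*Proof.* Put $R=Y^HY$. The minimum is attained by a polar factor of $XY^H$, and the sum of the singular values of $XY^H$ is $\operatorname{tr}(\Sigma R\Sigma)^{1/2}$. Therefore
$$\delta^2=\operatorname{tr}\Sigma^2+\operatorname{tr}R-2\operatorname{tr}(\Sigma R\Sigma)^{1/2}.$$
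The matrix $T=\Sigma^{-1}(\Sigma R\Sigma)^{1/2}\Sigma^{-1}$ is positive semidefinite and satisfies $T\Sigma^2T=R$. Hence $\delta^2=\operatorname{tr}\big(\Sigma^2(T-I)^2\big)$.

Let $H=(T-I)(T+I)^{-1}$. This matrix is Hermitian, commutes with $T$, and satisfies $H^2\preceq(T-I)^2$. It follows that
$$\operatorname{tr}(H\Delta)=\operatorname{tr}\big(\Sigma^2H(T^2-I)\big)=\delta^2,\qquad
\sum_{a,b}\frac{\sigma_a^2+\sigma_b^2}2|H_{ab}|^2=\operatorname{tr}(\Sigma^2H^2)\le\delta^2 .$$
Applying the Cauchy–Schwarz inequality to $\operatorname{tr}(H\Delta)$ proves the claim. ∎

### 4.2. Selecting the Slices

**Lemma 4.2 (Sparse Reweighting).** *Let $h_1,\dots,h_n$ be vectors in an inner product space, and put $L=\sum_i\|h_i\|$. Let $C\in\mathbb R^{D\times n}$, and let $s\ge1$ be an integer. There is a nonnegative $w\in\mathbb R^n$ with at most $s+2D+1$ nonzero entries such that*
$$Cw=C\mathbf 1,\qquad\Big\|\sum_i(w_i-1)h_i\Big\|^2\le\frac{3L^2}s .$$

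*Proof.* Set
$$y_i=\min\Big\{1,\ \frac{s\|h_i\|}L+\frac1{2n}\Big\},\qquad g_i=\frac{h_i}{y_i},$$
reading $s\|h_i\|/L$ as zero if $L=0$. Then $\sum_iy_i\le s+\frac12$, and $\|g_i\|\le L/s$ whenever $y_i<1$. On $[0,1]^n$ define
$$\Phi(x)=\Big\|\sum_i(x_i-y_i)g_i\Big\|^2+\frac{2L^2}{s^2}\sum_ix_i(1-x_i).$$
Start at $x=y$, where $\Phi\le2L^2(s+\frac12)/s^2\le3L^2/s$. We will never change a coordinate that equals $0$ or $1$.

Suppose that the set $F=\{i:0<x_i<1\}$ has size $f\ge2D+2$. Consider the real vectors $v$ supported on $F$ with
$$\sum_iv_i=0,\qquad\sum_iC_{ji}v_i/y_i=0\quad(j\in[D]).$$
They form a subspace of dimension at least $f-D-1\ge f/2$. The positive semidefinite form $v\mapsto\|\sum_iv_ig_i\|^2$ has trace at most $fL^2/s^2$ on $\mathbb R^F$. So the subspace contains a unit vector $v$ on which the form is at most $2L^2/s^2$.

For this $v$, the function $\lambda\mapsto\Phi(x+\lambda v)$ is concave. We may therefore move to an endpoint of the segment $\{x+\lambda v\}\cap[0,1]^n$ without increasing $\Phi$. This move decreases $f$.

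After at most $n$ moves, $f\le2D+1$. At most $s$ coordinates equal one, because $\sum_ix_i=\sum_iy_i$. The weights $w_i=x_i/y_i$ have the required support size and satisfy $Cw=C\mathbf 1$. Finally, $\|\sum_i(w_i-1)h_i\|^2\le\Phi(x)\le3L^2/s$. ∎

### 4.3. The Algorithm and Its Error

The algorithm preserves the leading $m\times m$ block of the Gram matrix exactly. This takes about $m^2$ constraints, which is why the index $\sqrt p$ appears in Theorem 3.1.

**Algorithm 4.1 (Projecting a $\star_M$-Representation).**

*Inputs:* a tensor $\mathcal A\ne0$; a unitary $M$; an approximation $\mathcal B$ of $\mathcal A\times_3M$; integers $m\ge0$ and $p$ with $2m^2+5<p\le n_3$.

1. Put $r=\min(p,\operatorname{rank}A)$, and compute the leading $r$ singular triplets $U,\Sigma,V$ of $A$. Let $a_i,b_i,z_i$ be the $i$th rows of $MA$, of the unfolding $B$ of $\mathcal B$, and of $MU$, respectively.
2. Put $\theta_a=\min(\sigma_a,2\sigma_{m+1})$, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, and $h_i=\Theta^{1/2}z_i^Hz_i\Theta^{1/2}$.
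3. Apply Lemma 4.2 with $s=p-2m^2-5$. Require the weights to preserve the sums over $i$ of:
   - $\|a_i-b_i\|^2$;
   - $\|a_i(I-VV^H)\|^2$;
   - the leading $\min(m,r)\times\min(m,r)$ block of $z_i^Hz_i$.
4. Choose $p$ indices containing the support of $w$. Let $S\in\mathbb R^{p\times n_3}$ have the rows $\sqrt{w_i}\,e_i^\top$ for these indices.
5. Compute $Q\in\mathrm{St}_{n_3,p}$ minimizing $\|AV-QSMAV\|$.

*Return:* $Q$ and $\mathcal C=\mathcal B\times_3S$.

The block in step 3 is Hermitian, so there are at most $m^2+2$ real constraints. Thus $w$ has at most $p$ nonzero entries, and step 4 is possible. Besides matrix products, the algorithm uses one SVD, at most $n_3$ null-space and eigenvector computations, and one polar decomposition.

**Theorem 4.3 (Error of the Projected Representation).** *The frontal slices of $\mathcal C$ are nonnegative multiples of $p$ slices of $\mathcal B$ with distinct indices, and*
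$$\|\mathcal A-\mathcal C\times_3Q\|\le\|\mathcal A-\mathcal B\times_3M^H\|+\Bigg[4\tau_p^2+\frac{3}{p-2m^2-5}\Big(\sum_{a=1}^p\min(\sigma_a,2\sigma_{m+1})\Big)^2\Bigg]^{1/2}.$$

*Proof.* The first statement follows from the definition of $S$. For the second, put $Z=MU$ and $G=Z^HS^\top SZ-I$. Since $Z^HZ=I$, we have $G=\sum_i(w_i-1)z_i^Hz_i$. Also,
$$L=\sum_i\|h_i\|=\sum_iz_i\Theta z_i^H=\operatorname{tr}\Theta=\sum_{a=1}^p\theta_a.$$

The third constraint gives $G_{ab}=0$ when $a,b\le m$. If $b>m$, then $\theta_b=\sigma_b\le\sigma_{m+1}$, and for every $a$,
$$\frac{2\sigma_a^2\sigma_b^2}{\sigma_a^2+\sigma_b^2}\le\sigma_b\min(\sigma_a,2\sigma_b)\le\theta_a\theta_b .$$
By symmetry, the outer inequality also holds if $a>m$.

Apply Lemma 4.1 with $X=AV=U\Sigma$ and $Y=SMAV=SZ\Sigma$, so that $\Delta=\Sigma G\Sigma$. We obtain
$$\|(A-QSMA)V\|^2\le\sum_{a,b}\theta_a\theta_b|G_{ab}|^2=\Big\|\sum_i(w_i-1)h_i\Big\|^2\le\frac{3L^2}s .$$
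The second constraint gives $\|SMA(I-VV^H)\|=\|A(I-VV^H)\|=\tau_p$. Hence $\|(A-QSMA)(I-VV^H)\|\le2\tau_p$, and
$$\|A-QSMA\|^2\le4\tau_p^2+3L^2/s .$$
The first constraint gives $\|QS(MA-B)\|=\|MA-B\|=\|A-M^HB\|$. The triangle inequality completes the proof. ∎

Since no slice rank increases, neither the tubal rank nor the sum of the slice ranks increases. The theorem therefore also converts $\star_M$-SVDII representations [2] into projected ones. Taking $m=\operatorname{rank}A$ recovers the Carathéodory phenomenon: there is no loss once $p\ge2(\operatorname{rank}A)^2+6$.

**Corollary 4.4 (Upper Bound).** *For every $\mathcal A$, every unitary $M$, and all $k\ge1$ and $1\le p\le n_3$, there is a $Q\in\mathrm{St}_{n_3,p}$ such that*
$$\|\mathcal A-\mathcal A_k(Q)\|\le\|\mathcal A-\mathcal A_k(M^H)\|+20\,\Psi_p\big(\tau(\mathcal A);\tfrac1{12}\big).$$

*Proof.* Assume $\mathcal A\neq0$. Write $\Psi=\Psi_p(\tau;\frac1{12})$ and $h=\lfloor\sqrt p/12\rfloor$. If $p<18$, then $h=0$, and every $Q$ has error at most $\tau_0\le\sqrt p\,\Psi\le 20\Psi$.

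Let $p\ge18$. Run Algorithm 4.1 with $m=4h$ and with $\mathcal B$ equal to the slicewise rank-$k$ truncation of $\mathcal A\times_3M$. Then $s\ge7p/9-5\ge p/2$.

The numbers $\rho_j=\tau_j/\sqrt{j+1}$ are nonincreasing. Since $\tau_j^2\ge(j+1)\sigma_{2j+1}^2$, we have $\sigma_{2j+2}\le\sigma_{2j+1}\le\rho_j$. Consequently,
$$L\le8h\,\sigma_{4h+1}+\sum_{a=4h+1}^p\sigma_a\le8\sum_{j=h}^{2h-1}\rho_j+2\sum_{j=2h}^p\rho_j\le8\sqrt p\,\Psi .$$
Moreover, $h+1\le p/4$, so
$$\sum_{j=h}^p(j+1)^{-1/2}\ge2\big(\sqrt{p+2}-\sqrt{h+1}\big)\ge\sqrt p,$$
which gives $\tau_p\le\Psi$. The bracket in Theorem 4.3 is thus at most $388\Psi^2<(20\Psi)^2$. Now apply (2.1). ∎

Taking $M$ optimal proves the upper bound in Theorem 3.1.

## 5. Lower Bounds

We construct a tensor with $d^4$ rank-one slices whose mode-3 rank is only of order $d^2$, but which cannot be approximated closely with half as many slices. We then combine copies of different sizes to fit a prescribed sequence $t$.

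### 5.1. A Building Block

Index the coordinates of $\mathbb R^{4d}$ by pairs $(j,a)\in[4]\times[d]$. For $x\in[d]^4$, let $v_x$ have ones in the four positions $(j,x_j)$ and zeros elsewhere. Let $\mathcal G_d\in\mathbb R^{4d\times4d\times d^4}$ have the frontal slices $v_xv_x^\top$. Then $\|\mathcal G_d\|=4d^2$.

The tube in position $((j,a),(l,b))$ is the indicator vector of $\{x:x_j=a,\ x_l=b\}$. The tubes with $j<l$ span all the others, so the mode-3 rank is at most $6d^2$.

We will use one elementary estimate twice. Suppose that $F$ and $G$ each have $d^2$ orthogonal columns of norm $d$, and that $F^HG=J$, the all-ones matrix. If $\|F-\tilde F\|\le\varepsilon d$ and $\|G-\tilde G\|\le\varepsilon d$, then
$$\|J-\tilde F^H\tilde G\|\le\|F-\tilde F\|\,\|G\|_2+\|\tilde F\|_2\,\|G-\tilde G\|\le(2\varepsilon+\varepsilon^2)d^2, \tag{5.1}$$
where $\|\cdot\|_2$ is the spectral norm.

**Lemma 5.1 (Error on One Block).** *Let $\mathcal G$ be $\mathcal G_d$ with any number of zero frontal slices inserted. Let $p'\le d^4/2$, let $q_1,\dots,q_{p'}$ be orthonormal complex vectors, and let $u_1,\dots,u_{p'}\in\mathbb C^{4d}$. Then*
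$$\Big\|\mathcal G-\sum_iu_i\circ u_i\circ q_i\Big\|\ge\frac d{100},$$
*where $\circ$ is the outer product.*

*Proof.* Write the error as $\varepsilon d$. The first two modes are partitioned into $4\times4$ blocks.

*Off-diagonal blocks.* Let the columns of $F$ and $G$ be the tubes of $\mathcal G$ in blocks $(1,2)$ and $(3,4)$, respectively. Define $\tilde F$ and $\tilde G$ in the same way from the approximation. The hypotheses of (5.1) hold. The entries of $N=\tilde F^H\tilde G$ are indexed by $x\in[d]^4$, and orthonormality of the $q_i$ gives
$$N_x=\sum_i\overline{u_i(1,x_1)\,u_i(2,x_2)}\;u_i(3,x_3)\,u_i(4,x_4).$$
By (5.1) and the Cauchy–Schwarz inequality,
$$\sum_x|1-N_x|\le(2\varepsilon+\varepsilon^2)d^4. \tag{5.2}$$

*Diagonal blocks.* For each $i$ and $j$, select an entry of $u_i(j,\cdot)$ of largest modulus. Let $\alpha_{ij}$ be this modulus, and let $\beta_{ij}$ be the sum of the moduli of the other entries. Block $(j,j)$ of $\mathcal G$ has norm $d^2$, so
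$$\sum_i\alpha_{ij}^4\le\sum_i\|u_i(j,\cdot)\|^4\le(d^2+\varepsilon d)^2\le(1+\varepsilon)^2d^4. \tag{5.3}$$
With $y_a=|u_i(j,a)|^2$ and $Y=\sum_ay_a$, we have
$$\sum_{a\ne b}y_ay_b\ge Y(Y-\max_ay_a)\ge(Y-\max_ay_a)^2\ge\beta_{ij}^4/d^2 .$$
The off-diagonal tubes in block $(j,j)$ of $\mathcal G$ vanish. Summing over $i$ therefore gives
$$\sum_i\beta_{ij}^4\le d^2(\varepsilon d)^2=\varepsilon^2d^4. \tag{5.4}$$

*Counting.* The four selected entries of $u_i$ determine one point of $[d]^4$. Let $\Omega$ be the set of points that arise from no $i$, so that $|\Omega|\ge d^4/2$. Then
$$\sum_{x\in\Omega}|N_x|\le\sum_i\Big[\prod_{j=1}^4(\alpha_{ij}+\beta_{ij})-\prod_{j=1}^4\alpha_{ij}\Big]\le d^4\Big[\big(\sqrt{1+\varepsilon}+\sqrt\varepsilon\big)^4-(1+\varepsilon)^2\Big].$$
The last step applies Hölder's inequality, with (5.3) and (5.4), to each of the fifteen monomials. Adding (5.2) yields
$$\frac12\le\frac{|\Omega|}{d^4}\le\big(\sqrt{1+\varepsilon}+\sqrt\varepsilon\big)^4-1 .$$
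If $\varepsilon\le1/100$, the right-hand side is at most $1.105^4-1<1/2$, a contradiction. ∎

### 5.2. Matching Prescribed Projection Errors

Direct sums below are taken in all three modes.

**Lemma 5.2 (Choice of Block Sizes).** *Let $P\ge1$ be an integer with $\Psi_P(t;56)>0$. There are a number $\mu>0$ and finitely many positive integers $d_g$ such that*
$$3P\le\sum_gd_g^4\le13P,\qquad\mu\sqrt P\ge\frac{\Psi_P(t;56)}{600},$$
*and the following holds. Any direct sum whose $g$th summand has mode-3 rank at most $6d_g^2$ and norm at most $4\mu d_g^3$ satisfies $\tau_j\le t_j$ for all $j$.*

*Proof.* Let $\ell_0$ be the least integer with $16^{\ell_0}\ge3P$. Then $8\cdot4^{\ell_0}\le\lfloor56\sqrt P\rfloor\le P$, where the last inequality holds because $\Psi_P(t;56)>0$. Let $\ell_1\ge\ell_0$ be the largest integer with $8\cdot4^{\ell_1}\le P$. For the levels $\ell_0\le\ell\le\ell_1$, put
$$T_\ell=t_{8\cdot4^\ell},\qquad\epsilon_\ell=T_\ell-T_{\ell+1},\qquad W=\sum_\ell2^\ell\epsilon_\ell,$$
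with $T_{\ell_1+1}=0$.

Summation by parts gives $W\ge\frac12\sum_\ell2^\ell T_\ell$. The intervals $8\cdot4^\ell\le j<32\cdot4^\ell$ cover the summation range of $\Psi_P(t;56)$. On each of them, $\sum_j t_j/\sqrt{j+1}\le4\sqrt2\cdot2^\ell T_\ell$. Thus $\sqrt P\,\Psi_P(t;56)\le8\sqrt2\,W$, and $\mu=W/(52P)$ satisfies the stated bound.

*The blocks.* Put $\nu_\ell=2^\ell\epsilon_\ell/(4\mu)$, so that $\sum_\ell\nu_\ell=13P$. If $\nu_\ell<4^\ell$, use no blocks at level $\ell$. Otherwise, let $d$ be the largest power of two with $d\le2^\ell$ and $4^\ell d^2\le\nu_\ell$, and use $4^\ell/d^2$ blocks of size $d$.

Let $N_\ell$ be the sum of $d_g^4$ at level $\ell$. It equals $0$ or $4^\ell d^2$, and $N_\ell\le\nu_\ell$. If $d=2^\ell$ at some level, then $N_\ell=16^\ell\ge3P$. Otherwise $N_\ell\ge(\nu_\ell-4^\ell)/4$ at every level. Since $\sum_\ell4^\ell\le P/6$, the total is again at least $3P$.

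*The projection errors.* The summands at level $\ell$ together have mode-3 rank at most $6\cdot4^\ell$. Their total norm is at most $4\mu N_\ell/2^\ell\le\epsilon_\ell$.

Given $j$, let $\ell\ge\ell_0$ be the least integer with $j<8\cdot4^\ell$. The levels below $\ell$, if there are any, have total mode-3 rank at most $8\cdot4^{\ell-1}\le j$. Hence $\tau_j\le\sum_{\ell'\ge\ell}\epsilon_{\ell'}$. This sum equals $T_\ell\le t_j$ if $\ell\le\ell_1$, and zero otherwise. ∎

**Theorem 5.3 (Lower Bound).** *Let $k,p\ge1$, and let $t$ be nonnegative and nonincreasing. There is a real tensor $\mathcal A$ with $3p\le n_3\le13p$, with frontal slices of rank at most $k$, and with $\tau_j(\mathcal A)\le t_j$ for all $j$, such that every complex $Q\in\mathrm{St}_{n_3,p}$ satisfies*
$$\|\mathcal A-\mathcal A_k(Q)\|\ge\frac{\Psi_p(t;56)}{60000}.$$

*Proof.* If the right-hand side vanishes, take $\mathcal A=0$. Otherwise, first let $k=1$. Apply Lemma 5.2 with $P=p$, and set $\mathcal A=\bigoplus_g\mu d_g\,\mathcal G_{d_g}$. Its slices have rank one, and $\tau_j(\mathcal A)\le t_j$.

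Each slice of $\mathcal A\times_3Q^H$ is block diagonal with complex symmetric blocks. By the Takagi factorization, a complex symmetric matrix has the form $UDU^\top$ with $U$ unitary and $D$ nonnegative diagonal [17]. We may therefore choose a best rank-one approximation of the $i$th slice of the form $u_iu_i^\top$, with $u_i$ supported in a single block. Assign $i$ to that block. Then $\mathcal A_1(Q)=\sum_iu_i\circ u_i\circ q_i$, where the $q_i$ are the columns of $Q$.

The blocks that receive more than $d_g^4/2$ indices have $\sum d_g^4\le2p$. The remaining blocks thus have $\sum d_g^4\ge p$. By Lemma 5.1, each of them contributes at least $\mu^2d_g^4/10^4$ to the squared error. The error is therefore at least $\mu\sqrt p/100\ge\Psi_p(t;56)/60000$.

For general $k$, replace every frontal slice $X$ by $X\otimes I_k/\sqrt k$. This preserves the mode-3 singular values. In each transformed slice, every singular value is divided by $\sqrt k$ and repeated $k$ times. For every $Q$, the new rank-$k$ error thus equals the old rank-one error. ∎

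These tensors have $E_{k,n_3}=0$, as witnessed by $M=I$. This completes the proof of Theorem 3.1.

### 5.3. Allowing a Larger Rank

One might try to avoid the loss by truncating at a somewhat larger rank after projection. The next result limits what this can achieve.

**Theorem 5.4 (Lower Bound with Larger Rank).** *Let $K\ge2$ and $p\ge1$, and let $t$ be nonnegative and nonincreasing. There is a real tensor with $n_3\ge p$, with frontal slices of rank at most two, and with $\tau_j\le t_j$ for all $j$, such that over either field*
$$E_{K,p}(\mathcal A)\ge\frac{\Psi_{K^2p}(t;56)}{2400}.$$

*Proof.* Put $P=K^2p$, and assume that the right-hand side is positive. Let $\mathcal D_d\in\mathbb R^{2d^2\times2d^2\times d^4}$ have the slices $\operatorname{diag}(e_a\oplus e_b)$ for $(a,b)\in[d^2]^2$. Its mode-3 rank is at most $2d^2$, and its norm is $\sqrt2\,d^2$. Take $\mu$ and $d_g$ from Lemma 5.2, and set $\mathcal A=\bigoplus_g\mu d_g\,\mathcal D_{d_g}$.

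For any $Q$, the transformed slices are diagonal. Their best rank-$K$ approximations can be chosen diagonal, with at most $K$ nonzero entries. Call a pair $(a,b)$ of a block *covered* if some truncated slice is nonzero at both corresponding diagonal positions. At most $P$ pairs are covered in total. The blocks in which at most half of the pairs are covered therefore have $\sum d_g^4\ge P$.

Consider such a block, divide it by $\mu d$, and write its error as $\varepsilon d$. Let $F$ and $G$ contain the tubes in its first and last $d^2$ diagonal positions, and let $\tilde F$ and $\tilde G$ be their approximations. The hypotheses of (5.1) hold. Because $Q$ has orthonormal columns, $\tilde F^H\tilde G$ vanishes at every uncovered pair. Hence $2\varepsilon+\varepsilon^2\ge1/\sqrt2$, and $\varepsilon\ge1/4$.

Summing the squared errors over these blocks gives $E_{K,p}\ge\mu\sqrt P/4\ge\Psi_P(t;56)/2400$. ∎

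For $t_j=(j+1)^{-\gamma}$ with $\gamma>1/2$ and large $p$, this lower bound has order $(K^2p)^{-\gamma/2-1/4}$. To guarantee an error of order $t_p\asymp p^{-\gamma}$ for all such tensors with rank-two slices, $K$ must be at least of order $p^{(2\gamma-1)/(4\gamma+2)}$.

## 6. Conclusions

We determined the worst-case accuracy lost by passing from unitary $\star_M$-products to projected products, up to the constants in Theorem 3.1. For slow polynomial decay, the loss has the same order as the prescribed projection error at dimension $p$. For fast decay, it is governed by projection errors at dimensions of order $\sqrt p$. Selecting and rescaling slices, followed by one Procrustes step, attains these rates.

Algorithm 4.1 starts from a given $M$ and its full transform. It reduces the size of a representation, but it does not find a good $M$. The lower bounds are worst-case statements, and we have not tested the algorithm on data. Two questions remain open: whether a comparable $Q$ can be computed without transforming the whole tensor, and what the sharp dependence on $K$ is in Theorem 5.4.
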